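# A posteriori feasibility guarantees for convex scenario programs whose discarded constraints are not all violated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romao, Margellos and Papachristodoulou bounded the violation probability of the decision obtained by discarding any number of scenarios through a cascade of convex programs. Their bound charges for every discarded scenario, even if the final decision satisfies it. For the same algorithm and for non-degenerate programs, we prove a finite-sample inequality that contains their bound and discounts the satisfied scenarios. Suppose that the numbers of violated and of satisfied discarded scenarios grow in proportion to the dimension, and that the sample size grows faster. The certified violation level is then asymptotically smaller, by a constant factor, than both the cascade bound and the sampling-and-discarding bound evaluated at the observed number of violations. We also construct high-dimensional programs on which the margin that our certificate adds to the empirical violation frequency is optimal up to a constant factor.

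*Keywords:* Scenario optimization, constraint removal, a posteriori certificates, sample compression

## 1. Introduction

A scenario program replaces an uncertain constraint on $d$ decision variables by $m$ sampled instances of it (Calafiore & Campi, 2005; Campi & Garatti, 2008). Discarding some of these instances lowers the cost, and one must then certify how likely the decision is to violate a new one. For a decision that violates $k$ samples, Calafiore (2010) and Campi and Garatti (2011) give a certificate valid for any removal algorithm. The price of this generality is a factor $\binom{k+d-1}{k}$ in the probability of error.

Romao, Papachristodoulou and Margellos (2023) eliminated this factor for a cascade that discards whole support sets, so that the number $r$ of discarded scenarios is a multiple of $d$. Romao, Margellos and Papachristodoulou (2021, 2023) treated arbitrary $r$, in general by rounding it up to a multiple $\lceil r\rceil_d$ of $d$. The final decision of the cascade may, however, violate only $k<r$ of the samples. A user must then either pay for the surplus $u=\lceil r\rceil_d-k$ as if it consisted of violations, or return to the general bound and its combinatorial factor.

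We show that, for non-degenerate convex programs, the surplus can be used as evidence in favor of the decision. Our main inequality (Theorem 2) has the cascade bound as a special case. At fixed confidence, and for $m\ge2(\lceil r\rceil_d+d)$, it certifies the violation level

$$\frac km+\frac1m\,O\Big(d+\sqrt r+\sqrt{u\,d\,\ln(2+r/d)}\Big).$$

In the cascade bound the last term is replaced by $u$, and in the general bound it has $k$ in place of $u$. When $k$ and $u$ are proportional to $d\to\infty$ and $m/d\to\infty$, our level improves on both at leading order (Corollary 4). The last term, including its logarithm, is necessary on a family of high-dimensional programs (Theorem 5). In particular, one cannot simply substitute $k$ for $r$ in the cascade bound.

Other a posteriori results are based on the number of scenarios needed to reproduce a decision (Campi & Garatti, 2018, 2023). Calafiore (2026a) derives the exact law of the set certified by the cascade when $d$ divides $r$, and bounds the risk of the decision by the risk of that set. Calafiore (2026b) gives sharp bounds in terms of the observed size of a reproducing subsample and applies them to discarding. We instead estimate the *gap* between these two risks, which to our knowledge has not been done for the cascade. Cannon (2017) avoids the combinatorial factor with a different, randomized algorithm. The idea of estimating the mass of a random set from the points that generate it also appears in Last and Molchanov (2022).

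Sections 2 and 3 recall the setting and the removal scheme. Section 4 states the results, and Section 5 compares the certificates numerically. The proofs are in the Appendices.

## 2. Background on scenario programs

Let $S=\{\delta_1,\dots,\delta_m\}$ be independent samples from a distribution $\mathbb P$ on $\Delta$. For a finite set $J\subset\Delta$, consider

$$\underset{x\in\mathcal X}{\text{minimize}}\ \ c^\top x\qquad\text{subject to}\quad g(x,\delta)\le0,\quad\delta\in J.\tag{1}$$

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is closed and convex, each $g(\cdot,\delta)$ is convex on $\mathcal X$, and (1) has a unique solution $z(J)$ for every finite $J$, if necessary after a least-norm tie-break.

As usual, all maps and events below are taken to be measurable.

**Definition 1** (*Violation*). We write $\mathcal V(x)=\{\delta:g(x,\delta)>0\}$ and $V(x)=\mathbb P(\mathcal V(x))$.

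**Definition 2** (*Support*). The support set of $J$ is $\operatorname{supp}(J)=\{\delta\in J:z(J\setminus\{\delta\})\ne z(J)\}$. The set $J$ is *non-degenerate* if $z(\operatorname{supp}(J))=z(J)$.

Under Assumption 1, a support set has at most $d$ elements (Calafiore & Campi, 2005).

**Assumption 2.** For every $n\ge d$, a sample of size $n$ is almost surely non-degenerate.

A program is *fully supported* if such samples almost surely have exactly $d$ support scenarios. This implies Assumption 2 (see Appendix A). Put

$$B_j(\epsilon)=\sum_{i=0}^{j-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.$$

If $x$ solves (1) after $k$ samples have been removed, and almost surely violates all of them, the bound of Campi and Garatti (2011) reads

$$\mathbb P^m\{V(x)>\epsilon\}\le\binom{k+d-1}{k}B_{k+d}(\epsilon).\tag{2}$$

## 3. Removing scenarios layer by layer

Scenarios are ordered by a real label $\lambda(\delta)$ with a continuous distribution. An independent uniform label can always be appended to $\delta$, which is equivalent in law to ordering the samples by index.

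For $|J|\ge d$, the *layer* $L(J)$ consists of $\operatorname{supp}(J)$, completed to $d$ elements by the scenarios of $J\setminus\operatorname{supp}(J)$ with the smallest labels. This completion follows the regularization of Calafiore (2010). It adds nothing for fully-supported programs.

Write $r=q_1d+q_2$ with $0\le q_2<d$. Starting from $J_0=S$, define

$$L_i=L(J_i),\qquad J_{i+1}=J_i\setminus L_i.$$

Let $M$ consist of $q_2$ elements of $L_{q_1}$, chosen by a fixed rule that depends only on $L_{q_1}$. The final decision is

$$x^\star(S)=z(J^\star),\qquad J^\star=J_{q_1}\setminus M.\tag{3}$$

Throughout, $\lceil r\rceil_d=d\lceil r/d\rceil$ and $\zeta=\lceil r\rceil_d+d$, and we assume $m\ge\zeta$.

**Theorem 1** (Romao, Margellos & Papachristodoulou, 2023, Theorem 3). *If the programs of the cascade are fully supported and $M$ consists of the $q_2$ smallest elements of $L_{q_1}$, then $\mathbb P^m\{V(x^\star(S))>\epsilon\}\le B_\zeta(\epsilon)$ for all $\epsilon\in(0,1)$.*

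The sum in their equation (10) is printed as starting from $i=1$. We start it from $i=0$, as their Section 5.2 does. Our proofs do not use Theorem 1.

## 4. Discounting the scenarios that are satisfied

### 4.1. An illustrative example

Minimize $x_2$ over a large box, subject to the four sampled constraints

$$x_2\ge x_1,\qquad x_2\ge-x_1,\qquad x_2\ge x_1-4,\qquad x_2\ge-(x_1+1)/4.$$

The solution is the origin. With $r=2$ the cascade removes the first two constraints and returns $(3,-1)$, which violates the first but satisfies the second.

Theorem 1 controls the probability of every scenario that would alter some stage of the cascade. This includes constraints such as $x_2\ge-x_1+1$, which exclude the origin but are harmless to the final decision. The second sample suggests that such harmless scenarios have some probability, and we would like to subtract it. The difficulty is that the harmless region and the samples that lie in it are selected by the same data.

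### 4.2. Main result

Define the observable quantities

$$k(S)=|S\cap\mathcal V(x^\star(S))|\le r,\qquad u(S)=\lceil r\rceil_d-k(S).$$

Thus $u(S)$ counts the discarded scenarios that are satisfied, plus the rounding $\lceil r\rceil_d-r$. For $\eta\in(0,1)$ let

$$\psi_u(\eta)=\min_{t=0,1,2,\dots}\ \prod_{i=1}^t\frac{m-\zeta+i}{(1-\eta)(m-\zeta+u+i)}\ \le1.\tag{4}$$

The factors increase with $i$, so the minimum is attained at $t=\max\{0,\lfloor u(1-\eta)/\eta\rfloor-m+\zeta\}$. The function $\psi_u$ is continuous and nondecreasing. For $0\le\epsilon<w<1$ put

$$G_k(\epsilon,w)=\binom{k+d-1}{k}B_{k+d}(\epsilon)\ \psi_{\lceil r\rceil_d-k}\Big(\frac{w-\epsilon}{1-\epsilon}\Big),\qquad G_k(w,w)=0.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $r\ge0$ be arbitrary and $m\ge\zeta$, and let $x^\star(S)$ be given by (3). For every $w\in(0,1)$ and all $\epsilon_0,\dots,\epsilon_r\in[0,w]$,*

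$$\mathbb P^m\{V(x^\star(S))>\epsilon_{k(S)}\}\le B_\zeta(w)+\sum_{k=0}^rG_k(\epsilon_k,w).\tag{5}$$

Choosing $\epsilon_k=w$ for all $k$ gives Theorem 1. Letting $w\to1$ and using $\psi_u\le1$ gives (2), summed over the possible values of $k$. The improvement comes from intermediate choices, for which $\psi_u$ is exponentially small in $u$ and offsets the combinatorial factor.

To obtain a certificate, fix $\beta\in(0,1)$, solve $B_\zeta(w)=\beta/2$, and set

$$\bar\epsilon(k)=\min\Big\{\epsilon\in[0,w]:G_k(\epsilon,w)\le\frac{\beta}{2(r+1)}\Big\}.\tag{6}$$

Since $G_k(\cdot,w)$ is nonincreasing, this is computed by bisection. No further samples or scenario programs are required.

**Corollary 3.** *Under the hypotheses of Theorem 2, $V(x^\star(S))\le\bar\epsilon(k(S))$ with probability at least $1-\beta$. If $m\ge2\zeta$, then, with $u=\lceil r\rceil_d-k$,*

$$m\,\bar\epsilon(k)\le k+d+1+2\sqrt{2\zeta\ln\tfrac2\beta}+4\ln\tfrac2\beta+2\sqrt{2u\Lambda},\tag{7}$$

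*where*

$$\Lambda=\ln\Big[\frac{2(r+1)}\beta\binom{k+d-1}{k}\Big]\le\ln\frac2\beta+d+2d\ln\Big(1+\frac rd\Big).$$

The level $\bar\epsilon(k)$ never exceeds that of Theorem 1 at confidence $1-\beta/2$, and equals it when $u=0$. The even split of $\beta$ is only a convenience, since (5) allows any other.

Let $\epsilon_{\rm cas}$ and $\epsilon_{\rm sd}$ be the levels at which the bounds of Theorem 1 and of (2), respectively, equal $\beta$. This comparison favors (2), because we use the observed $k$ without paying for its randomness.

**Corollary 4.** *Fix $\beta$, and let $d\to\infty$ with $m/d\to\infty$, $k/d\to\kappa\in(0,\infty)$ and $u/d\to\rho\in(0,\infty)$. Put $\sigma=\kappa+\rho+1$. Then*

$$\frac md\,\epsilon_{\rm cas}\to\sigma,\qquad\frac md\,\epsilon_{\rm sd}\to\tau_{\rm sd},\qquad\limsup\frac md\,\bar\epsilon(k)\le\tau^\star<\min\{\sigma,\tau_{\rm sd}\}.$$

*Here $\tau_{\rm sd}$ is the unique root of $\tau^{\kappa+1}e^{\kappa+1-\tau}=\kappa^\kappa$ above $\kappa+1$, and $\tau^\star$ is the unique root in $(\kappa+1,\sigma)$ of*

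$$\tau^{\kappa+1}(\sigma-\tau)^\rho=\kappa^\kappa\rho^\rho.\tag{8}$$

### 4.3. A limit on the possible discount

The last term of (7) accounts for the dependence of the harmless region on the data. The cascade can in fact overfit by this amount.

**Theorem 5.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, $n\ge N^3$ and $p\ge10^4nN^2$ be integers, and put $d=3p$ and $r=nNd$. For every sufficiently large $m$ there are a program and a distribution satisfying Assumptions 1 and 2 such that, with probability at least $3/4$,*

$$u(S)\le\frac{4r}N\qquad\text{and}\qquad mV(x^\star(S))\ge k(S)+\frac1{30}\sqrt{\frac{rd}N\ln N}.\tag{9}$$

Take $n=N^3$, so that $r/d=N^4$. On the event (9),

$$mV(x^\star(S))-k(S)\ge\tfrac1{120}\sqrt{u(S)\,d\ln(r/d)}.$$

Moreover, for fixed $\beta$, every term after $k$ in (7) is $O(\sqrt{(rd/N)\ln N})$ on this event. The certified margin $\bar\epsilon(k)-k/m$ is therefore within a constant factor of the *true* margin $V-k/m$. We make no optimality claim for other ranges of the parameters.

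## 5. Numerical comparison

The table lists the three constants of Corollary 4. Each is a violation level in units of $d/m$.

| $k/d$ | $u/d$ | Theorem 1 | Bound (2) at observed $k$ | New constant $\tau^\star$ |
|---|---|---|---|---|
| 1 | 1 | 3 | 5.36 | 2.88 |
| 1 | 3 | 5 | 5.36 | 3.76 |
| 2 | 5 | 8 | 7.76 | 5.67 |
| 5 | 10 | 16 | 13.62 | 10.57 |
| 20 | 20 | 41 | 36.80 | 29.59 |

Neither earlier bound dominates the other. In the third row, the new level is about 27% below the better of the two.

A gain is also present at finite size. For $m=10^4$, $d=100$, $r=700$, $k=200$ and $\beta=10^{-6}$, the levels $\epsilon_{\rm cas}$, $\epsilon_{\rm sd}$ and $\bar\epsilon(k)$ are approximately $0.093$, $0.077$ and $0.067$.

## 6. Conclusion

For non-degenerate convex programs, counting the discarded scenarios that the final decision satisfies can improve the guarantee of the cascade without changing the algorithm. The resulting margin has the optimal order on a family of high-dimensional programs. That family is non-degenerate but not fully supported. We do not know whether the same lower bound holds under full support, or whether the constant $\tau^\star$ is optimal.

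## Appendix A. Proof of Theorem 2

We first identify the region of scenarios that would alter the cascade and find the law of its probability. We then show that the harmless part of this region is unlikely to be small.

Two elementary facts are used repeatedly. Let $J\subset J'$.

- **(F1)** If $z(J)$ satisfies all scenarios of $J'$, then $z(J'')=z(J)$ whenever $J\subset J''\subset J'$.
- **(F2)** If $z(J)=z(J')$, then $\operatorname{supp}(J')\subset\operatorname{supp}(J)$, with equality when $J'$ is non-degenerate.

Fact (F1) follows from uniqueness. For (F2), if $\delta\notin\operatorname{supp}(J)$, then $z(J\setminus\{\delta\})=z(J')$, and (F1) gives $z(J'\setminus\{\delta\})=z(J')$. If $J'$ is non-degenerate, applying this inclusion to the pair $\operatorname{supp}(J')\subset J$ gives the reverse one.

If $|\operatorname{supp}(J')|=d$, then (F2) and the bound on the support size show that deleting a non-support scenario preserves both the solution and the support set. Repeating the deletion shows that $J'$ is non-degenerate. Hence full support implies Assumption 2.

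Call a finite set *regular* if its labels are distinct and all its subsets of size at least $d$ are non-degenerate. Samples are almost surely regular.

### Step 1: The region that alters the cascade

This step is a version of the compression argument of Romao, Margellos and Papachristodoulou (2023). For a finite set $A$, let $\operatorname{low}(A)=\{\delta:\lambda(\delta)<\max_{\delta'\in A}\lambda(\delta')\}$, with $\operatorname{low}(\emptyset)=\emptyset$. For $|C|=d$ put

$$D_0(C)=\mathcal V(z(C))\cup\operatorname{low}(C\setminus\operatorname{supp}(C)).$$

For regular $J\supset C$,

$$L(J)=C\iff(J\setminus C)\cap D_0(C)=\emptyset.\tag{A.1}$$

Indeed, by (F1) and (F2), either side implies $z(C)=z(J)$ and $\operatorname{supp}(C)=\operatorname{supp}(J)$. Given these equalities, both sides say that $C\setminus\operatorname{supp}(J)$ carries the smallest labels in $J\setminus\operatorname{supp}(J)$.

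For a regular set $S$ of any size at least $\zeta$, let

$$K'(S)=L_0\cup\dots\cup L_{q_1}\cup\operatorname{supp}(J^\star).$$

This set has at most $\zeta$ elements, because $\operatorname{supp}(J^\star)\subset L_{q_1}$ when $q_2=0$. Let $K(S)$ be its completion to $\zeta$ elements by the remaining scenarios with the smallest labels. For a regular $C$ with $|C|=\zeta$, run the cascade on $C$ and put

$$D(C)=\bigcup_{i=0}^{q_1}D_0(L_i(C))\ \cup\ \mathcal V(x^\star(C))\ \cup\ \operatorname{low}(C\setminus K'(C)).$$

**Lemma 6.** *Let $S$ be regular and let $C\subset S$ have $\zeta$ elements. Then $K(S)=C$ if and only if $(S\setminus C)\cap D(C)=\emptyset$. In that case $x^\star(S)=x^\star(C)$.*

*Proof.* Suppose that $S\setminus C$ avoids $D(C)$. Induction with (A.1) gives $J_i(S)=J_i(C)\cup(S\setminus C)$ and $L_i(S)=L_i(C)$ for $i\le q_1$. The two runs therefore select the same $M$. By (F1) and (F2), they have the same final solution and final support, so $K'(S)=K'(C)$. The condition on the labels then gives $K(S)=C$.

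Conversely, suppose that $K(S)=C$. Every $L_i(S)$ lies in $C$, so induction with (A.1) gives $J_i(C)=J_i(S)\cap C$ and $L_i(C)=L_i(S)$, and shows that $S\setminus C$ avoids each $D_0(L_i(C))$. Since $\operatorname{supp}(J^\star(S))\subset J^\star(C)\subset J^\star(S)$, the final solutions and supports agree. Hence $S\setminus C$ avoids $\mathcal V(x^\star(C))$, and $K'(C)=K'(S)$. By the definition of the completion, it also avoids $\operatorname{low}(C\setminus K'(C))$. ∎

Put $W=\mathbb P(D(K(S)))$. By Lemma 6, $V(x^\star(S))\le W$.

The law of $W$ follows from the moment argument of Campi and Garatti (2008). Let $F$ be the law of $\mathbb P(D(C))$ for $C\sim\mathbb P^\zeta$. Exactly one $\zeta$-subset of a sample equals its set $K$, so Lemma 6 gives

$$\binom n\zeta\int_0^1(1-v)^{n-\zeta}F(dv)=1\qquad\text{for all }n\ge\zeta.$$

These moments determine $F(dv)=\zeta v^{\zeta-1}dv$. By Lemma 6 again, the law of $W$ is $\binom m\zeta(1-v)^{m-\zeta}F(dv)$. Thus

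$$W\sim\operatorname{Beta}(\zeta,m-\zeta+1),\qquad\mathbb P^m\{W>w\}=B_\zeta(w).\tag{A.2}$$

### Step 2: The harmless part of the region

**Proposition 7.** *For $0\le k\le r$ and $0\le\epsilon\le w<1$, the event*

$$E=\{k(S)=k,\ V(x^\star(S))>\epsilon,\ W\le w\}$$

*has probability at most $G_k(\epsilon,w)$.*

*Proof.* If $\epsilon=w$, the event is null because $V\le W$. Otherwise put $\eta=(w-\epsilon)/(1-\epsilon)$, $m_0=m-\zeta$ and $u=\zeta-d-k$.

*Decomposing the sample.* Take a regular $S\in E$, let $I$ be its $k$ violated scenarios, and let $A=\operatorname{supp}(S\setminus I)$. Since $J^\star\subset S\setminus I$, facts (F1) and (F2) give

$$z(A)=z(S\setminus I)=x^\star(S),\qquad\operatorname{supp}(A)=A=\operatorname{supp}(J^\star).$$

Every element of $I$ has been discarded. Hence $K(S)$ is a disjoint union $I\cup A\cup U$. If $|A|=s\le d$, then $|U|=j:=\zeta-k-s\ge u$.

Now consider arbitrary tuples $I$ and $A$ of sizes $k$ and $s$, and put $v=V(z(A))$. Call the pair *admissible* if

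$$\operatorname{supp}(A)=A,\qquad I\subset\mathcal V(z(A)),\qquad\epsilon<v<1.$$

For such a pair, let $Q$ be $\mathbb P$ conditioned on the complement of $\mathcal V(z(A))$. For a $j$-tuple $U$, put $y(U)=Q(D(I\cup A\cup U))$.

The pair extracted from $S\in E$ is admissible. Since $\mathcal V(z(A))\subset D(K(S))$, it also satisfies

$$y(U)=\frac{W-v}{1-v}\le\frac{w-v}{1-v}\le\eta.$$

Fix the indices and the values of an admissible pair. The other $m-k-s=m_0+j$ samples are all satisfied by $z(A)$ with probability $(1-v)^{m-k-s}$. Conditionally on this, they are independent with law $Q$. Lemma 6 and a union bound over the indices of $I$, $A$ and $U$ give

$$\mathbb P^m(E)\le\binom mk\sum_{s=0}^d\binom{m-k}s\int_{\rm adm}(1-v)^{m-k-s}\,h(I,A)\,d\mathbb P^{k+s},\tag{A.3}$$

where

$$h(I,A)=\binom{m_0+j}j\int\mathbf 1\{y\le\eta\}(1-y)^{m_0}\,dQ^j.$$

*Bounding $h$.* We compare two sample sizes. This device comes from wait-and-judge theory (Campi & Garatti, 2018), and expressions of the form (4) appear in Berger (2025) and Calafiore (2026b, eq. (17)). Here it is applied under $Q$, with $I$ and $A$ held fixed.

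Let $T$ consist of $m_0+j+t$ independent samples from $Q$. Since $Q\ll\mathbb P$, Fubini's theorem shows that $I\cup A\cup T$ is almost surely regular, for almost every admissible pair. As $U$ ranges over the $j$-subsets of $T$, the events $\{K(I\cup A\cup T)=I\cup A\cup U\}$ are disjoint. By Lemma 6,

$$\binom{m_0+j+t}j\int(1-y)^{m_0+t}\,dQ^j\le1.$$

On $\{y\le\eta\}$ we have $(1-y)^{m_0}\le(1-\eta)^{-t}(1-y)^{m_0+t}$. Therefore

$$h(I,A)\le(1-\eta)^{-t}\frac{\binom{m_0+j}j}{\binom{m_0+j+t}j}=\prod_{i=1}^t\frac{m_0+i}{(1-\eta)(m_0+j+i)}.$$

Using $j\ge u$ and minimizing over $t$ gives $h(I,A)\le\psi_u(\eta)$.

*Summing over the pairs.* What remains is the computation of Campi and Garatti (2011). Insert the bound on $h$ in (A.3) and integrate out $I$, which produces a factor $v^k$.

Let $S'$ be a sample of size $m-k\ge d$, and put $V'=V(z(S'))$. If $A\subset S'$ has $\operatorname{supp}(A)=A$ and $z(A)$ satisfies all of $S'$, then almost surely $A=\operatorname{supp}(S')$ and $V'=v$, by (F1) and (F2). These events are thus disjoint for different $A$, and

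$$\mathbb P^m(E)\le\psi_u(\eta)\binom mk\,\mathbb E\big[(V')^k\mathbf 1\{V'>\epsilon\}\big].$$

By Step 1 with no removals, $V'$ is bounded by a $\operatorname{Beta}(d,m-k-d+1)$ variable. The function inside the expectation is nondecreasing, so

$$\begin{aligned}\binom mk\mathbb E\big[(V')^k\mathbf 1\{V'>\epsilon\}\big]&\le\binom mk\binom{m-k}d\,d\int_\epsilon^1v^{k+d-1}(1-v)^{m-k-d}\,dv\\&=\binom{k+d-1}kB_{k+d}(\epsilon).\qquad∎\end{aligned}$$

The event in (5) is contained in the union of $\{W>w\}$ and the events of Proposition 7 with $\epsilon=\epsilon_k$, for $k=0,\dots,r$. Together with (A.2), this proves Theorem 2. ∎

## Appendix B. Proofs of Corollaries 3 and 4

Put $\Phi_a(v)=v-a-a\ln(v/a)$. Integrating $\Phi_a'(v)=(v-a)/v$ gives

$$\Phi_a(v)\ge\frac{(v-a)^2}{2\max\{a,v\}}.\tag{B.1}$$

Chernoff's inequality gives $B_j(\epsilon)\le e^{-\Phi_j(m\epsilon)}$ when $m\epsilon\ge j$. With $m_0=m-\zeta$, we claim the analogous bound

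$$\psi_u(\eta)\le e^{-\Phi_u(\mu)}\qquad\text{if }\ 0<\mu:=(m_0+u+1)\eta\le u.\tag{B.2}$$

The reciprocal of each product in (4) is at most $1/\psi_u(\eta)$. Average these reciprocals with the probability weights $\binom{m_0+t}t\gamma^t(1-\gamma)^{m_0+1}$, where $0\le\gamma<1$. This gives

$$\frac1{\psi_u(\eta)}\ge(1-\gamma)^{m_0+1}\sum_{t\ge0}\binom{m_0+u+t}t\gamma^t(1-\eta)^t=\frac{(1-\gamma)^{m_0+1}}{(1-\gamma+\gamma\eta)^{m_0+u+1}}.$$

With $\alpha=1/(1-\gamma)$, it follows that

$$\psi_u(\eta)\le\big(1+\eta(\alpha-1)\big)^{m_0+u+1}\alpha^{-u}\le e^{\mu(\alpha-1)}\alpha^{-u}.$$

The choice $\alpha=u/\mu$ proves (B.2).

*Proof of Corollary 3.* The confidence statement follows from (5) and (6). Put

$$a=\sqrt{2\zeta\ln(2/\beta)}+2\ln(2/\beta),\qquad b=\min\{u,\sqrt{2u\Lambda}\}.$$

Chernoff's inequality and (B.1) give $mw\le\zeta+a$. Let $\eta=(u-b)/(m_0+u+1)$, and define $\epsilon'$ by $1-\epsilon'=(1-w)/(1-\eta)$. Equivalently, $\eta=(w-\epsilon')/(1-\epsilon')$.

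If $b=u$, then $\epsilon'=w$. Otherwise (B.1) and (B.2) give $\psi_u(\eta)\le e^{-\Lambda}$. Since $\psi_u$ is nondecreasing, in both cases $\bar\epsilon(k)\le\max\{\epsilon',0\}$. Moreover,

$$m\epsilon'\le m-\frac{(m_0-a)(m_0+u+1)}{m_0+1+b}=k+d-1+(a+b+1)\frac{m_0+u+1}{m_0+1+b}.$$

The last fraction is at most $2$ when $m\ge2\zeta$, which proves (7). The estimate of $\Lambda$ follows from $r+1\le(1+r/d)^d$ and $\binom{k+d-1}k\le(e(1+r/d))^d$. ∎

*Proof of Corollary 4.* The beta law in (A.2) has mean $\zeta/(m+1)$ and variance at most $\zeta/m^2$. Hence both $m\epsilon_{\rm cas}/d$ and $mw/d$ tend to $\sigma$. By Stirling's formula,

$$\frac1d\ln\binom{k+d-1}k\to H:=(\kappa+1)\ln(\kappa+1)-\kappa\ln\kappa>0.$$

For fixed $\tau>\kappa+1$ we have $d^{-1}\ln B_{k+d}(\tau d/m)\to-\Phi_{\kappa+1}(\tau)$. The upper estimate is Chernoff's inequality, and the lower one is Stirling's formula applied to the last term of the sum. Thus $m\epsilon_{\rm sd}/d$ tends to the root of $\Phi_{\kappa+1}(\tau)=H$ above $\kappa+1$, which is $\tau_{\rm sd}$.

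For $\tau\in(\kappa+1,\sigma)$, inequality (B.2) applies with $\mu/d\to\sigma-\tau<\rho$. It gives

$$\limsup\frac1d\ln G_k(\tau d/m,w)\le H-\Phi_{\kappa+1}(\tau)-\Phi_\rho(\sigma-\tau)=\ln\frac{\tau^{\kappa+1}(\sigma-\tau)^\rho}{\kappa^\kappa\rho^\rho}.$$

On this interval the right-hand side decreases strictly from $H$ to $-\infty$, so it has a unique zero $\tau^\star<\sigma$. Since $\ln(r+1)=o(d)$, the level $\tau d/m$ eventually satisfies the condition in (6) for every $\tau\in(\tau^\star,\sigma)$. Finally, $\Phi_{\kappa+1}(\tau^\star)=H-\Phi_\rho(\sigma-\tau^\star)<H$, so $\tau^\star<\tau_{\rm sd}$. ∎

## Appendix C. Proof of Theorem 5

We build a program whose cascade removes $n$ samples from each of many disjoint lines. At the last stage it locates lines on which the removed samples were unusually dense, and satisfies half of each such line. This lowers the number of violated samples by more than it lowers $mV$.

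### Step 1: Realizing a recursion by a convex program

**Lemma 8.** *Let $\Gamma>0$. For $i=1,\dots,d$, let $f_i(\delta;\xi_{<i})\ge0$ be smooth in $\xi_{<i}\in\mathbb R^{i-1}$, with first and second derivatives bounded uniformly in $\delta$ and $\xi_{<i}$. Define*

$$\xi_i(J)=\min\Big\{\Gamma,\ \min_{\delta\in J}f_i(\delta;\xi_{<i}(J))\Big\}.\tag{C.1}$$

*There are a program satisfying Assumption 1 and a bijection $x\mapsto\xi$ of $\mathbb R^d$ that sends $z(J)$ to $\xi(J)$ for every finite $J$. Under this bijection, $\delta$ is violated exactly when $\xi_i>f_i(\delta;\xi_{<i})$ for some $i$.*

*Proof.* Set $\xi_i=x_i+\alpha_i\|x_{<i}\|_2^2$ and $R_i=\Gamma+1+\alpha_i\sum_{j<i}R_j^2$. Choose the $\alpha_i\ge0$ successively, so that $2\alpha_i$ bounds the Hessian of $x_{<i}\mapsto f_i(\delta;\xi_{<i})$ on $\prod_{j<i}[-R_j,R_j]$, uniformly in $\delta$. Let

$$\mathcal X=\{x:|x_i|\le R_i\text{ and }\xi_i\le\Gamma\text{ for all }i\},\qquad g(x,\delta)=\max_i\{\xi_i-f_i(\delta;\xi_{<i})\}.$$

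Then $\mathcal X$ is compact and convex, and $g(\cdot,\delta)$ is convex on it.

Within the box, feasibility for $J$ reads $x_i\le F_i(x_{<i})$ for all $i$. The functions $F_i$ have a common $\ell_1$-Lipschitz constant $C_0$ that does not depend on $J$. The point $x^\circ$ corresponding to $\xi(J)\in[0,\Gamma]^d$ lies in the box and satisfies these constraints with equality.

For feasible $x$, the difference $e=x-x^\circ$ therefore obeys $(e_i)_+\le C_0\sum_{j<i}|e_j|$. Since $e_i=2(e_i)_+-|e_i|$, for $0<\gamma<1$ we obtain

$$\sum_i\gamma^ie_i\le-\Big(1-\frac{2C_0\gamma}{1-\gamma}\Big)\sum_i\gamma^i|e_i|.$$

For small $\gamma$, the cost $c_i=-\gamma^i$ thus has $x^\circ$ as its unique minimizer. ∎

### Step 2: The program

Put $q=nN$, so that $r=qd$. Name the coordinates of $\xi$, in order,

$$t_1,\dots,t_p,\ a_1,b_1,\ \dots,\ a_p,b_p,$$

and let $\bar t$ be the mean of the $t_i$. This mean will indicate the stage of the cascade. Fix a large $T$ and put $\Gamma=4N(T+1)$.

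A scenario is either idle or lies on one of $p(2N+1)$ *lines*, each a copy of $[0,T]$. There is one *clock line* for each $t_i$, and a *block* of $2N$ lines for each pair $(a_i,b_i)$. The distribution has density $1/m$ on every line, and the remaining mass is idle. The position $\theta$ of a scenario on its line is its *depth*. Every scenario also has an independent fair *mark* in $\{0,1\}$ and an independent uniform label.

On line $\ell\in\{1,\dots,2N\}$ of a block, define

$$\chi(\ell,\theta)=4N\lfloor\theta\rfloor+2(\ell-1)+(\theta-\lfloor\theta\rfloor)<\Gamma.$$

Modulo $4N$, the values of $\chi$ on different lines lie in separated intervals. Hence there are smooth $4N$-periodic functions $\omega_\ell:\mathbb R\to[0,1]$ that vanish on the values of line $\ell$ and equal $1$ on those of the other lines. For $j=0,\dots,q$, let $\varphi_j:\mathbb R\to[0,1]$ be smooth, equal to $1$ within distance $1/4$ of $j+1$, and zero beyond distance $1/3$.

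Each function $f$ has the form $\pi\cdot\text{key}+(1-\pi)(\Gamma+1)$. The weight $\pi$ is zero except in the following cases, where $0\le j<q$ and $\ell_j=\lfloor j/n\rfloor+1$.

| Coordinate | Scenarios | Key | Weight |
|---|---|---|---|
| $t_i$ | clock line $i$ | $\theta$ | $1$ |
| $a_i$ | block $i$, line $\ell_j$ | $\theta$ | $\varphi_j(\bar t)$ |
| $b_i$ | block $i$, line $N+\ell_j$ | $\theta$ | $\varphi_j(\bar t)$ |
| $a_i$ | block $i$, any line $\ell$, mark 0 | $\chi(\ell,\theta)$ | $\varphi_q(\bar t)$ |
| $b_i$ | block $i$, any line $\ell$, mark 1 | $\chi(\ell,\theta)$ | $\varphi_q(\bar t)\,\omega_\ell(a_i)$ |

The $\varphi_j$ have disjoint supports, so these functions are well defined and Lemma 8 applies.

To check Assumption 2, condition on the lines and marks of all samples. The clock depths are almost surely distinct, and they determine $\bar t$. Given $\bar t$, the samples that can have positive weight for different coordinates form disjoint sets. Revealing their depths coordinate by coordinate, the competing values in (C.1) are independent and atomless. Each minimum in (C.1) is therefore almost surely attained only once, by $\Gamma$ or by one sample. The minimizing samples are then exactly the support scenarios, and they reproduce the solution.

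### Step 3: The run of the cascade

We first let the samples form independent unit-rate Poisson processes on lines of infinite length, and we ignore the cap $\Gamma$. Step 5 returns to the actual sample.

Let $\bar t_j$ be the mean, over the clock lines, of the depth of the $(j+1)$th point. By Kolmogorov's maximal inequality, the event

$$\mathcal C=\{|\bar t_j-j-1|\le1/4\ \text{ for }j=0,\dots,q\}$$

fails with probability at most $16(q+1)/p\le0.01$. On $\mathcal C$, induction on the stage shows that every stage has $d$ support scenarios and that the cascade behaves as follows.

1. Stages $0,\dots,q-1$ remove the first $q$ points of each clock line and the first $n$ points of each block line.
2. At stage $q$, the value $a_i$ is the least $\chi$ among the remaining mark-0 points of block $i$. Call the line of that point $\ell^\star$.
3. The value $b_i$ is the least $\chi$ among the remaining mark-1 points of block $i$ outside line $\ell^\star$.

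In block $i$, the violated scenarios are those with mark 0 and $\chi<a_i$, and those with mark 1, $\ell\ne\ell^\star$ and $\chi<b_i$. We use this description to define the outcome of each block whether or not $\mathcal C$ occurs. The block outcomes are then independent and identically distributed.

### Step 4: One block

Measure sets by length, giving each mark weight $1/2$, so that length corresponds to $m\mathbb P$. Below, $C$ denotes absolute constants and $N_0$ is taken large enough.

Let $h_\ell$ be the depth of the $n$th point on line $\ell$, and put $h_{\min}=\min_\ell h_\ell$. The $h_\ell$ are independent $\operatorname{Gamma}(n,1)$ variables. Let $y_\ell$ be the satisfied length in the segment $[0,h_\ell]$ of line $\ell$, and let $Y$ be the number of removed points that are satisfied. Put

$$X=\sum_\ell(h_\ell-y_\ell)-(2q-Y).$$

Then $X$ is at most the violated length of the block minus its number of violated points. It is the difference of two nonnegative terms, bounded by $\sum_\ell h_\ell$ and $2q$ respectively. Since $\sum_\ell h_\ell\sim\operatorname{Gamma}(2q,1)$,

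$$\mathbb EX=\mathbb E\Big[Y-\sum_\ell y_\ell\Big],\qquad\mathbb EX^2\le10q^2.\tag{C.2}$$

*The satisfied set.* Both $a_i$ and $b_i$ are at least $4N\lfloor h_{\min}\rfloor$. Every scenario of depth below $\lfloor h_{\min}\rfloor$ is thus violated, except on the mark-1 half of line $\ell^\star$, which is entirely satisfied. Therefore

$$y_\ell=\tfrac12h_\ell\,\mathbf 1\{\ell=\ell^\star\}+e_\ell,\qquad0\le e_\ell\le h_\ell-h_{\min}+1.$$

The gamma tail bound $\Pr\{|h_\ell-n|>\sqrt{2nx}+x\}\le2e^{-x}$ and a union bound over the $2N$ lines give $\|e_\ell\|_{L^2}\le C\sqrt{n\ln N}$.

*The selected line is dense.* On the line attaining $h_{\min}$, the first remaining mark-0 point has depth $h_{\min}+Z$, where $Z$ is exponential with mean $2$. The point defining $a_i$ has no larger key, so $h_{\ell^\star}\le h_{\min}+Z+1$. Hence $\mathbb Eh_{\ell^\star}\le\mathbb Eh_{\min}+3$.

The standard normal tail at $\sqrt{\ln N}$ is of order $(N\ln N)^{-1/2}$, and $n^{-1/2}\le N^{-3/2}$. The Berry–Esseen theorem thus gives $\Pr\{h_\ell\le n-\sqrt{n\ln N}\}\ge N^{-2/3}$. By independence,

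$$\mathbb E(n-h_{\min})\ge\big(1-e^{-2N^{1/3}}\big)\sqrt{n\ln N}-\mathbb E|h_1-n|\ge\tfrac12\sqrt{n\ln N}.$$

*Counting the satisfied points.* Let $\mathcal F$ be generated by the $h_\ell$ and the remaining points. It determines the violated set. Given $\mathcal F$, the first $n-1$ points of line $\ell$ are uniform on $[0,h_\ell]$ and have fair marks. With $\nu_\ell=(n-1)/h_\ell$, this gives

$$\sum_\ell\nu_\ell y_\ell\le\mathbb E[Y\mid\mathcal F]\le\sum_\ell\nu_\ell y_\ell+2N.$$

Here $\mathbb E\nu_\ell=1$ and $\operatorname{Var}\nu_\ell=1/(n-2)$. By (C.2), the Cauchy–Schwarz inequality and $n\ge N^3$,

$$\begin{aligned}\mathbb EX&\ge\tfrac12\,\mathbb E(n-1-h_{\ell^\star})-\sum_\ell\|e_\ell\|_{L^2}\|\nu_\ell-1\|_{L^2}\\&\ge\tfrac14\sqrt{n\ln N}-2-CN\sqrt{\ln N}\ \ge\ \tfrac15\sqrt{n\ln N}.\end{aligned}\tag{C.3}$$

Similarly,

$$\mathbb EY\le\tfrac12(n-1)+CN\sqrt{n\ln N}+2N\le n.\tag{C.4}$$

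### Step 5: Combining the blocks

Write $X_i$ and $Y_i$ for the variables of block $i$. On $\mathcal C$, all $pq$ removed clock points are violated, and the violated length of the clock lines is $p\bar t_q>pq$. Consequently

$$u(S)=\sum_iY_i,\qquad mV(x^\star(S))-k(S)\ge\sum_iX_i.$$

By (C.4) and Markov's inequality, $\sum_iY_i\le10pn\le4r/N$, except with probability at most $0.1$. By (C.2), (C.3) and Chebyshev's inequality,

$$\sum_iX_i\ge\frac p{10}\sqrt{n\ln N}=\frac1{30}\sqrt{\frac{rd}N\ln N},$$

except with probability at most $1000\,nN^2/(p\ln N)\le0.1$.

Finally, choose $T$ so that, with probability at least $0.98$, all points removed or selected in Step 3 have depth below $T-1$. On this event the truncation and the cap do not affect the run. For fixed $T$, the actual samples on the lines converge in total variation to the Poisson processes on $[0,T]$ as $m\to\infty$. Indeed, their number is binomial with a fixed mean, and the two models agree given that number. Take $m$ large enough that the distance is at most $0.02$.

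The total probability of failure is at most $0.01+0.1+0.1+0.02+0.02=1/4$. ∎
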